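# On the Sample Complexity of Minimum Norm Convex Networks for Learning DNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network whose output weights all equal one computes a convex function. In experiments, such networks learn read-once DNFs from fewer examples than standard networks, and their neurons spell out the terms. We prove versions of both effects for global minimizers of the norm, at sufficiently large polynomial width.

First, a minimum norm convex network learns any DNF with $L$ literals over $D$ variables, under any distribution, to error $\varepsilon$ from $\tilde O(LD/\varepsilon)$ examples. The usual norm-based bounds are quadratic in $L$. Second, under the uniform distribution it recovers the formula exactly from $\tilde O(2^kD/\rho^3)$ examples. Here terms have between $2$ and $k$ literals, overlaps and negations are allowed, and $\rho>0$ measures how well the terms are separated. Third, consider uniform inputs and read-once DNFs with $K$ terms of equal logarithmic size, where $K$ is at least polylogarithmic and the fraction of positive inputs is at most inverse polylogarithmic. Minimum norm convex networks then need $\tilde\Theta(D)$ examples per term, whereas minimum norm standard networks need $\tilde\Theta(KD)$. We do not analyze training dynamics.

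## 1 INTRODUCTION

A wide network can fit a training set by finding the rule behind the labels, or by storing the examples. Gradient methods are biased towards networks of small norm [Lyu and Li, 2020, Chizat and Bach, 2020]. It is therefore natural to ask how many examples are needed before the rule becomes the cheaper option, and how this number depends on the architecture.

Bronstein, Brutzkus and Globerson [2022] found a setting in which the architecture matters. They trained *convex networks*, whose output weights are fixed to one, on read-once DNFs with uniform inputs. The learned neurons matched the terms of the formula, and the networks generalized from smaller samples than standard two-layer networks. They proved that the minimum norm convex network recovers the formula when the training set is the whole cube and the output bias is frozen. Their analysis left open the sample complexity, other distributions and overlapping terms. It also did not address why convexity should help.

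We study these questions for the same minimum norm problem. The main finding is that convexity raises the price of memorization. Measure a network by its total weight, the sum of the norms of its neurons. A standard network can store $m$ random examples with total weight about $\sqrt{m/D}$, because the side effects of its neurons cancel. A convex network with bounded output bias has no such cancellation and must pay about $m/D$. A DNF with $L$ literals costs $O(L)$ in both models.

This leads to three results.

1. **Generalization (Section 4).** Convex networks with bounded output bias have sample complexity *linear* in their total weight. Hence minimum norm convex networks of width at least $2L^2$ learn every DNF, under every distribution, from $\tilde O(LD/\varepsilon)$ examples.

2. **Exact recovery (Section 5).** Suppose inputs are uniform, terms have between $2$ and $k$ literals, and the width is a sufficiently large polynomial. After $\tilde O(2^kD/\rho^3)$ examples, every neuron of every minimizer is exactly aligned with a term. The separation parameter $\rho$ is positive for all such read-once DNFs. It is constant for typical random DNFs with $K=\mathrm{poly}(D)$ terms of size slightly above $\log_2K$, which are therefore recovered from $\tilde O(KD)$ examples.

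3. **Separation (Section 6).** For read-once DNFs with many equal-sized terms and rare positives, we determine the sample complexity of both architectures up to logarithms. On one such formula, the convex network has zero test error after $\tilde O(D^2)$ uniform examples. The standard network still rejects almost all positive inputs after $D^3/\mathrm{polylog}(D)$ examples.

## 2 RELATED WORK

The closest work is Bronstein et al. [2022]. We use their network, optimization problem and notion of recovery. Their proof tests each neuron on one special input per term, and bounds its bias through the smallest weight in each term. We borrow the second idea. The special inputs are exponentially rare, so random samples require a different argument.

Norm-based bounds for two-layer networks give sample complexity quadratic in the total weight [Bartlett, 1998, Neyshabur et al., 2015]. For nonnegative output weights, Gamarnik et al. [2021] control the output norm through the training error and then apply existing capacity bounds. Bounds for polytopes with a margin depend on the number of facets [Gottlieb et al., 2018], whereas ours does not depend on the width. Our proof uses an offset Rademacher process, a device of Liang et al. [2015] and Zhivotovskiy and Hanneke [2018].

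Wang et al. [2022] prove exact recovery of planted neurons by norm minimization in regression, where real-valued outputs are observed. Our isolated inputs resemble the evident examples of Bary-Weisberg et al. [2020], whose learner uses local queries. Barzilai [2026] gives a distribution-free gradient algorithm for DNFs with known disjoint blocks, with a superpolynomial resource bound.

Ardeshir et al. [2023] prove a squared-error lower bound for minimum norm interpolation of parities by exhibiting a cheap interpolant. We follow this strategy, for classification error. Bubeck et al. [2020] obtain approximate memorization with square-root total weight by perturbing a random neuron in a data-dependent direction. We adapt their idea to obtain a margin on every example. Storing examples in groups of roughly $D$ goes back to Baum [1988]. Varma et al. [2023] use the competition between memorizing and generalizing solutions to explain grokking.

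## 3 PROBLEM FORMULATION

**DNFs:** Inputs lie in $\mathcal X=\{\pm1\}^D$, and $U$ is the uniform measure. A DNF $f^*:\mathcal X\to\{\pm1\}$ has terms $t_1,\dots,t_K\in\{-1,0,1\}^D$. Term $n$ has support $A_n$ and size $k_n=|A_n|\ge1$. Its literal $j\in A_n$ is true at $x$ if $x_j=t_{nj}$. Let $k=\max_nk_n$ and $L=\sum_nk_n$. The DNF is *read-once* if the supports are disjoint.

**Learning Setup:** The training set consists of $m\ge2$ independent examples $(x,y)$, where $y=f^*(x)$ unless stated otherwise. A network $N$ *accepts* $x$, meaning that it predicts $+1$, if $N(x)\ge0$. It is *perfect* if $yN(x)\ge1$ on all training examples. Unspecified constants are absolute.

**Neural Architectures:** A neuron is a vector $u=(w,b)\in\mathbb R^{D+1}$. We write $u(x)=w\cdot x+b$, and $\|u\|$ for its Euclidean norm. With $\sigma(z)=\max\{z,0\}$, a *standard network* and its *total weight* are
$$N(x)=\sum_{i=1}^r a_i\,\sigma(u_i(x))+c,\qquad B(N)=\sum_{i=1}^r|a_i|\,\|u_i\|.$$
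In a *convex network*, all $a_i$ are fixed to one.

**Norm Minimization:** A *minimum norm convex network* is a global solution of
$$\min\ \sum_i\|u_i\|^2+c^2\quad\text{over perfect convex networks of width }r.\tag{1}$$
A *minimum norm standard network* minimizes $\sum_i(a_i^2+\|u_i\|^2)+c^2$ over perfect standard networks of width $r$.

**Term Neurons:** Let $\tau_n=(t_n,2-k_n)$, $\kappa_n=\|\tau_n\|$ and $M=\sum_n\kappa_n\le\sqrt2L$. If term $n$ has $z$ false literals at $x$, then $\tau_n(x)=2-2z$. Thus $\sum_n\sigma(\tau_n(x))-1$ is perfect and has total weight $M$. If $k_n\ge2$, then $\sqrt2\le\kappa_n\le k_n$.

**Definition 3.1.** *A convex network is a DNF-recovery solution if $c=-1$ and its neurons can be partitioned into nonempty groups $I_1,\dots,I_K$ such that $u_i=\tau_n/|I_n|$ for all $i\in I_n$.*

Such a network classifies all of $\mathcal X$ correctly.

### 3.1 THE EFFECT OF WIDTH

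Splitting a neuron into equal copies lowers the objective in (1), while $c$ cannot be split. Consequently, wide minimizers have small total weight and a fixed output bias.

**Lemma 3.1.** *Suppose the sample contains a negative example, and some perfect convex network with $c=-1$ has $q$ neurons and total weight $B_0$. If $r\ge2q$, every solution $N$ of (1) satisfies*
$$c\le-1,\qquad \sum_i\|u_i\|^2+c^2\le1+\frac{B_0^2}{r-q},\qquad B(N)\le\sqrt2B_0.$$
*If also $r\ge200m^2B_0^2$, then $c=-1$.*

The proof is in Appendix A. In a perfect convex network with $c=-1$, every neuron is *silent*: it satisfies $u(x)\le0$ on all negative training examples.

## 4 CONVEX NETWORKS CANNOT MEMORIZE CHEAPLY

Our first result does not depend on how the network was trained.

**Theorem 4.1.** *Fix $B\ge1$ and any distribution on $\mathcal X\times\{\pm1\}$. With probability at least $1-\delta$, every perfect convex network, of any width, with $B(N)\le B$ and $|c|\le2$ has test error*
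$$O\!\left(\frac{BD\log^3m+\log(1/\delta)}{m}\right).$$

In particular, fitting random labels with such a network requires total weight $\tilde\Omega(m/D)$.

**Corollary 4.1.** *Let $f^*$ be any DNF, let the input distribution be arbitrary, and let $r\ge2L^2$. With probability at least $1-\delta$, every minimum norm convex network has test error $O\big((LD\log^3m+\log(1/\delta))/m\big)$.*

The proof, in Appendix B, uses the following idea. If convex networks shatter $d$ points, they correlate with random signs even after the signs are shifted down by a constant. Since the output weights are nonnegative, some single neuron must do the same. The shift charges the neuron for its total activation, and this limits its correlation to $\tilde O(D)$. Without the shift, the correlation can be of order $\sqrt{dD}$.

## 5 DNF RECOVERY FROM RANDOM EXAMPLES

We first quantify how well the terms are separated.

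**Definition 5.1.** *Let $x$ satisfy term $n$. It is* isolated *if every other term has at least two false literals on variables outside $A_n$. It is* balanced *if every other term has both a true and a false literal on variables outside $A_n$. The* separation *$\rho$ is the largest number such that, for every $n$, each of these two events has probability at least $\rho$ for a uniform input satisfying term $n$.*

**Assumption 5.1.** *Inputs are uniform, every term has at least two literals, and $r\ge400m^2L^2$.*

**Theorem 5.1.** *There is a constant $C$ for which the following holds. Suppose Assumption 5.1 holds, $\rho>0$, and*
$$\frac{m}{\log^2m}\ge\frac{Ck^32^kD}{\rho^3}.\tag{2}$$
*Then, with probability at least $1-1/m$, every minimum norm convex network is a DNF-recovery solution.*

We give two families of examples.

**Read-once DNFs:** Let $q_0=U(f^*=-1)$. Using independence of the terms and $1-z\ge e^{-2z}$ on $[0,3/4]$,
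$$\rho\ge\prod_n\big(1-(k_n+1)2^{-k_n}\big)\ge q_0^{2(k+1)}.$$
The sample size is thus polynomial whenever $k=O(\log D)$ and $q_0$ is bounded below.

**Overlapping and random DNFs:** Suppose all terms have size $k$, any two share at most $t$ variables, and $K(k+1)\le2^{k-t-1}$. A union bound gives $\rho\ge1/2$.

Now fix $a$ and draw $K\le D^a$ independent uniformly random terms, with negations. Take $t=\lceil2a\rceil$ and the least $k$ satisfying the inequality above. The overlap condition fails with probability at most $K^2(k^2/D)^{t+1}=o(1)$. Such formulas are recovered from $\tilde O(KD)$ examples, even when $K$ is much larger than $D$.

**Proof outline:** For each term we choose a set of isolated inputs, called its core. Let $h_n(u)$ be the average of $\sigma(u(x))/2$ over the training examples in core $n$. A perfect network with $c=-1$ has $\sum_ih_n(u_i)\ge1$ for every $n$. A term neuron supplies this coverage at price $\kappa_n$ per unit. The next lemma says that norm spent in any other way is at most half as productive.

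**Lemma 5.1.** *Under the conditions of Theorem 5.1, the following holds with probability at least $1-1/m$. For every silent neuron $u$ there are a term $n$ and $s\ge0$ such that $g=\|u\|-\kappa_ns$ is nonnegative, vanishes only if $u=s\tau_n$, and satisfies*
$$\kappa_n\big(h_n(u)-s\big)_++\sum_{n'\ne n}\kappa_{n'}h_{n'}(u)\le g/2.$$

The main step is an exchange argument. Assign the neuron to the term whose smallest weight is largest. If the neuron fires on an isolated input of another term, flipping two coordinates produces a negative input on which it also fires. A silent neuron has few such inputs. The full proof is in Appendix C.

## 6 STANDARD NETWORKS NEED MORE EXAMPLES

We now show that the rates above are tight up to logarithms on a family of read-once DNFs, and that standard networks do not attain them. Let $\Lambda=\log^{32}D$. Limits are taken as $D\to\infty$.

**Assumption 6.1.** *Inputs are uniform, and $f^*$ is read-once with $K$ terms of size exactly $k$. Moreover, $\Lambda\le K\le2^k/\Lambda$, $2^k\le D^2$ and $m\ge D\Lambda$.*

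Write $p=K2^{-k}$. The fraction of positive inputs lies between $p/2$ and $p$.

**Theorem 6.1.** *Under Assumption 6.1, each of the following holds with probability $1-o(1)$.*

*For every minimum norm convex network of width $r\ge400m^2L^2$:*

1. *If $m\le2^kD/\Lambda$, it accepts only an $o(1)$ fraction of the positive inputs.*
2. *If $m\ge2^kD\Lambda$, it is a DNF-recovery solution.*

*For every minimum norm standard network of width $r\ge m+1$:*

3. *If $m\le K2^kD/\Lambda$, it accepts only an $o(1)$ fraction of the positive inputs.*
4. *If $m\ge K2^kD\Lambda$, its test error is $o(p)$.*

For $K=\lfloor D/(2\log_2D)\rfloor$ and $k=\lceil\log_2(K\Lambda)\rceil$, the two thresholds are $\tilde\Theta(D^2)$ and $\tilde\Theta(D^3)$.

The lower bounds follow from two lemmas, proved in Appendix D. The first constructs cheap memorizing networks. The second shows that a network of small total weight cannot single out the positive inputs.

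**Lemma 6.1.** *Under Assumption 6.1, let $m\le D^4$ and $m_+=2pm+D$. With probability $1-o(1)$ there are at most $m_+$ positive examples, and both of the following exist:*

1. *A perfect convex network with $c=-1$, at most $m$ neurons, and total weight $O\big((m_+/D)\log^3D\big)$.*
2. *A perfect standard network with $c=0$, at most $m+1$ neurons, and total weight $O\big(\sqrt{m_+/D}\,\log^{4.5}D\big)$.*

**Lemma 6.2.** *Let $f^*$ be read-once with $K$ terms of size $k$, where $k^3\le K\le2^k$. Every standard network satisfies*
$$U(N\ge0\mid f^*=1)\le2\,U(N>-\tfrac12)+\frac{12}{\sqrt k}+\frac{144\,k^{11}B(N)}{K}.$$

## 7 CONCLUSIONS

For convex networks with bounded output bias, capacity grows linearly with total weight, up to logarithms. Since DNFs remain cheap to represent, norm minimization selects the formula early. On the formulas of Section 6, this saves a factor of about $K$ in sample size over standard networks.

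The results have several limitations.

1. Apart from the uniform bounds, such as Theorem 4.1 and Lemma 5.1, they concern global minimizers. We do not show that gradient methods find them. Solving (1) efficiently in general would learn all DNFs, which is believed to be hard [Daniely and Shalev-Shwartz, 2016].
2. Exact recovery requires uniform inputs, positive separation and large width.
3. The lower bounds require rare positives, and their logarithmic factors are large. They agree with the experiments of Bronstein et al. [2022] qualitatively, but do not apply at those dimensions.

It remains open whether gradient flow exhibits the same gap, and whether the gap persists for formulas with balanced labels.

## A PROOF OF LEMMA 3.1

Split each nonzero neuron $u$ of the given network into $\lceil(r-q)\|u\|/B_0\rceil$ equal parts. This uses at most $r$ neurons and gives objective at most $1+B_0^2/(r-q)$. A negative example forces $c\le-1$. Hence a minimizer has $S:=\sum_i\|u_i\|^2\le2B_0^2/r$, and $B(N)\le\sqrt{rS}\le\sqrt2B_0$.

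Now let $r\ge200m^2B_0^2$ and suppose $c=-1-\eta$ with $\eta>0$. Then $S+2\eta\le1/(100m^2)$. Let $v_i$ be the largest value of $\sigma(u_i(x))$ on a negative example. The hidden units sum to at most $\eta$ on each negative example, so $\sum_iv_i\le m\eta$.

Lower each $b_i$ by $v_i$, multiply all neurons by $1+m\eta$, and set $c=-1$. All neurons are now silent. On positive examples their outputs sum to at least $(1+m\eta)(2-m\eta)\ge2$, so the new network is perfect. Its hidden layer has squared norm at most
$$(1+m\eta)^2(\sqrt S+m\eta)^2\le(\sqrt S+2m\eta)^2\le S+\eta/2.$$
Since $c^2$ decreased by at least $2\eta$, this contradicts optimality. ∎

## B PROOF OF THEOREM 4.1

A function class *$\gamma$-shatters* $x_1,\dots,x_d$ if there are levels $s_i$ such that, for every $\epsilon\in\{\pm1\}^d$, some member $h$ satisfies $\epsilon_i(h(x_i)-s_i)\ge\gamma$ for all $i$. We use two known results.

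**Fact B.1** [Shawe-Taylor et al., 1998, Bartlett, 1998]. *Suppose a class $\frac1{16}$-shatters at most $d$ points, where $d\ge1$. With probability at least $1-\delta$, every member with $yh(x)\ge1$ on all $m$ examples has test error $O((d\log^2m+\log(1/\delta))/m)$.*

**Fact B.2** [Zhang, 2002]. *Fix $d$ vectors of norm at most $R$, and let $0<\alpha\le R$. The value vectors of linear functionals of norm at most one have an $\ell_\infty$ cover of radius $\alpha$ and log-cardinality $O((R/\alpha)^2\log(2dR/\alpha))$.*

**Lemma B.1.** *Let $\eta=1/100$ and $x_1,\dots,x_d\in\mathcal X$. For independent uniform signs $\epsilon_i$,*
$$\mathbb E\sup_{\|u\|\le1}\sum_{i=1}^d(\epsilon_i-\eta)\,\sigma(u(x_i))=O(D\log(2dD)).$$

*Proof.* Let $R=\sqrt{D+1}$ and $J=\lceil\log_2R\rceil$. For $z\le R$ we have $\sigma(z)=\sum_{j=0}^J\phi_j(z)$, where
$$\phi_0(z)=\min\{\sigma(z),1\},\qquad\phi_j(z)=\min\{\sigma(z-2^{j-1}),2^{j-1}\}\quad(j\ge1).$$

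Take $\ell_\infty$ covers $V_j$ of $\{(u(x_i))_i:\|u\|\le1\}$. The cover $V_0$ has radius $1/d$ and comes from a net of the unit ball. For $j\ge1$, $V_j$ has radius $\eta2^j/32$ and comes from Fact B.2. In all cases $\log|V_j|=O(4^{-j}D\log(2dD))$.

Given $u$, choose approximations $v^j\in V_j$ and put $\psi_i=\sum_j\phi_j(v^j_i)$. For $j\ge1$, the error in the $j$th summand vanishes unless $u(x_i)\ge2^{j-2}$. The sum of $2^j$ over these $j$ is at most $8\sigma(u(x_i))$. Hence $|\psi_i-\sigma(u(x_i))|\le\frac\eta4\sigma(u(x_i))+\frac1d$, which gives
$$(\epsilon_i-\eta)\,\sigma(u(x_i))\le(\epsilon_i-\eta/2)\,\psi_i+2/d.$$
The supremum is therefore at most
$$2+\sum_{j=0}^J\max_{v\in V_j}\sum_i(\epsilon_i-\eta/2)\phi_j(v_i).$$

For numbers $z_i\in[0,2^j]$ and $\lambda=\eta2^{-j}$,
$$\mathbb E\exp\Big(\lambda\sum_i(\epsilon_i-\eta/2)z_i\Big)\le\exp\Big(\sum_i\frac{\lambda^2z_i^2-\lambda\eta z_i}2\Big)\le1.$$
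So the $j$th maximum has expectation at most $2^j\log|V_j|/\eta$. These bounds form a geometric series with sum $O(D\log(2dD))$. ∎

*Proof of Theorem 4.1.* Consider all convex networks with $B(N)\le B$ and $|c|\le2$, with outputs clipped to $[-1,1]$. Suppose they $\frac1{16}$-shatter $d$ points. The levels satisfy $|s_i|\le15/16$, so the shattering inequalities also hold before clipping. For each $\epsilon$, the corresponding network satisfies
$$\sum_i(\epsilon_i-\eta)(N(x_i)-s_i)\ge(1-\eta)d/16.$$
Therefore
$$\sum_i(\epsilon_i-\eta)(N(x_i)-c)\ge\frac{(1-\eta)d}{16}-3\eta d+\sum_i\epsilon_is_i-2\Big|\sum_i\epsilon_i\Big|.$$

The function $N-c$ is a *nonnegative* combination of ReLUs of unit neurons, with coefficients summing to at most $B$. So the left side is at most $B$ times the supremum in Lemma B.1. Taking expectations,
$$d/32-2\sqrt d\le O(BD\log(2dD)),$$
and hence $d=O(BD\log(2BD))$. If $BD\le m$, Fact B.1 finishes the proof. Otherwise the claimed bound is trivial. ∎

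*Proof of Corollary 4.1.* If there is a negative example, Lemma 3.1 with $B_0=M$ gives $B(N)\le2L$ and $c^2\le3$. Otherwise, the network with $u_i=(0,1/r)$ and $c=0$ is perfect, so a minimizer has $B(N)\le1$ and $|c|\le1$. Apply Theorem 4.1 with $B=2L$. ∎

## C PROOF OF THEOREM 5.1

Throughout, the constant in (2) is sufficiently large. We write $\#E$ for the number of training examples in a set $E$.

### C.1 CORES AND SAMPLE EVENTS

For each $n$, start with the isolated inputs of term $n$, inside the subcube where that term is true. While some free coordinate takes one value on more than $3/4$ of the current set, fix it to that value.

Each step keeps at least $3/4$ of the set and multiplies its density in the subcube by at least $3/2$. After $j$ steps we have $(3/2)^j\rho\le1$, so the fraction kept is at least $(3/4)^j\ge\rho$. We end with a *core* $G_n$ inside a subcube $Q_n$ such that:

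- $U(G_n)\ge\rho^22^{-k}$, and $G_n$ has density at least $\rho$ in $Q_n$.
- Each free coordinate of $Q_n$ takes each value on at least a quarter of $G_n$.

The cores are disjoint and do not depend on the sample.

Let $\Delta=\lceil C_1D\log m\rceil$ and $H=C_2kD\log^2m$. For suitable constants, the following events hold together with probability at least $1-1/m$.

**(E1)** Let $G$ be the set of negative inputs, a core, or the union of all cores but one. If $E$ is the intersection of $G$ with a halfspace, then $\#E\le2mU(E)+\Delta$ and $mU(E)\le2\#E+\Delta$.

**(E2)** For every set $T$ of at most $3k\Delta$ examples and every $e\in\mathbb R^{D+1}$,
$$\sum_{x\in T}e(x)^2\le H\|e\|^2,\qquad\sum_{x\in T}|e(x)|\le H\|e\|.$$

Event (E1) follows from the Vapnik–Chervonenkis relative deviation bounds [Boucheron et al., 2005]. Indeed, halfspaces have VC dimension at most $D+1$, and there are $2K+1\le2\cdot3^D+1$ choices of $G$.

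For (E2), a fixed unit vector $e$ has $\mathbb E\exp(e(x)^2/4)\le\sqrt2$. Thus $\sum_Te(x)^2>z$ has probability at most $2^{|T|/2}\exp(-z/4)$. A union bound over $T$ and a $\frac12$-net of the sphere gives the first inequality. Cauchy–Schwarz gives the second.

Assume both events from now on. By (2) and (E1),
$$mU(G_n)\ge96\Delta,\qquad\#G_n\ge m_0:=m\rho^22^{-k}/4.\tag{3}$$
Also, every silent neuron satisfies
$$U\big(f^*=-1,\ u>0\big)\le\Delta/m.\tag{4}$$

### C.2 PROOF OF LEMMA 5.1

Let $u=(w,b)$ be silent. For each term let $V_n=\min_{j\in A_n}t_{nj}w_j$, and fix a *lightest literal* attaining the minimum. Choose $n$ maximizing $V_n$, and define
$$s=\max\{V_n,0\},\qquad e=u-s\tau_n,\qquad\mu=\min\{\|e\|,\|e\|^2/s\},$$
with $\mu=\|e\|$ when $s=0$.

**Part 1: $g\ge\mu/(3k)$.** This is immediate if $s=0$, so let $s>0$. The balanced inputs of term $n$ are closed under negating all variables outside $A_n$. So at least half of them have $\sum_{j\notin A_n}w_jx_j\ge0$. Falsifying the lightest literal turns these into negative inputs, of total measure at least $\rho2^{-k}/2>\Delta/m$. By (4), one of them has $u\le0$. Hence
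$$b+t_n\cdot w-2s\le0.$$

Since $t_n\cdot w\ge k_ns$, we get $b\le(2-k_n)s$, and so $\langle u,\tau_n\rangle\ge\kappa_n^2s$. Thus $\langle e,\tau_n\rangle\ge0$ and $\|u\|^2\ge\kappa_n^2s^2+\|e\|^2$. It follows that
$$g\ge\frac{\|e\|^2}{2\kappa_ns+\|e\|}\ge\frac{\mu}{3k}.$$
In particular, $g=0$ implies $e=0$.

**Part 2: the total activation on examples in the other cores is at most $H\mu$.** Let $x\in G_{n'}$ with $n'\ne n$. Term $n$ has a false literal $j\notin A_{n'}$. Make it true, and falsify the lightest literal of term $n'$. The resulting input $x^*$ satisfies
$$u(x^*)\ge u(x)+2V_n-2V_{n'}\ge u(x).$$
It is negative, because term $n'$ now fails and every other term retains a false literal outside $A_{n'}$.

The map $x\mapsto x^*$ is at most $k$-to-one on the union of the other cores. To see this, guess $j\in A_n$ and undo its flip. Then $n'$ is the only term with exactly one false literal, which determines $x$. By (4) and (E1), $u$ is positive on at most $3k\Delta$ examples in these cores.

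On these examples $\tau_n(x)\le-2$, so $\sigma(u(x))\le\sigma(e(x)-2s)$. This is at most $|e(x)|$, and at most $e(x)^2/s$ when $s>0$. Now apply (E2).

**Part 3: the sum $Z$ of $\sigma(u(x))-2s$ over the examples in $G_n$ is at most $H\mu$.** On $G_n$ we have $u=2s+e$, so each summand equals $\max\{e(x),-2s\}$. If $e(x)>0$, falsifying the lightest literal gives a negative input with $u>0$. By (4) and (E1),
$$U(G_n\cap\{e>0\})\le\Delta/m,\qquad\#(G_n\cap\{e>0\})\le3\Delta.\tag{5}$$
If $\|e\|\ge s$, then (E2) gives $Z\le H\|e\|=H\mu$.

Suppose instead that $\|e\|<s$. We show that $Z\le0$. On $Q_n$, write $e(x)=\beta+w'\cdot x$, where $w'$ is the restriction of $w$ to the free coordinates. Let $\omega=\|w'\|<s$. If $\omega=0$, then $e$ is constant on $G_n$, and it is nonpositive by (3) and (5).

For $\omega>0$, set $\gamma=\rho/6$. We claim that $e\le-\gamma\omega$ on at least an eighth of $G_n$. There are two cases.

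- *Some free coordinate has $|w_j|\ge\gamma\omega$.* On at least a quarter of $G_n$ we have $w_jx_j<0$. Flipping $x_j$ and the lightest literal maps these inputs injectively to negative inputs, where $u$ takes the value $e(x)+2|w_j|$. By (4), all but measure $\Delta/m$ of them have $e(x)\le-2|w_j|$. The claim follows from (3).

- *All free coordinates have $|w_j|<\gamma\omega$.* By the Berry–Esseen theorem, $-\gamma\omega<e\le0$ holds on at most a $3\gamma=\rho/2$ fraction of $Q_n$. This is at most half of $G_n$. The claim follows from (3) and (5).

By (E1) and (3), at least $mU(G_n)/32\ge3\Delta$ examples in $G_n$ have $e\le-\gamma\omega$. Each contributes at most $-\gamma\omega$ to $Z$, since $\gamma\omega\le2s$.

Summing $\beta\le-w'\cdot x$ over $3\Delta$ of these examples and using (E2) gives $3\Delta\beta\le H\omega$. By (5) and (E2), the positive summands of $Z$ therefore total at most $2H\omega$. Hence, by (2),
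$$Z\le\omega\Big(2H-\frac{m\rho^32^{-k}}{192}\Big)\le0.$$

**Combining the parts.** By Parts 2 and 3 and (3), the left side of the inequality in the lemma is at most $kH\mu/m_0$. By Part 1 this is at most $3k^2Hg/m_0$, which is at most $g/2$ by (2). ∎

### C.3 FINISHING THE PROOF OF THEOREM 5.1

Falsifying one literal of term $n$ maps $G_n$ injectively to negative inputs. So by (3) and (E1), the sample contains a negative example. By Lemma 3.1, a minimizer has $c=-1$, silent neurons, and
$$S=\sum_i\|u_i\|^2\le M^2/(r-K).$$

Apply Lemma 5.1 to each neuron, obtaining $s_i$, $g_i$ and an assigned term. Let $I_n$ be the set of neurons assigned to term $n$, and put
$$r_n=|I_n|,\quad\ell_n=\sum_{i\in I_n}\|u_i\|,\quad\Gamma_n=\sum_{i\in I_n}g_i,\quad d_n=\kappa_n\Big(1-\sum_{i\in I_n}s_i\Big)_+.$$
Let $\Gamma=\sum_n\Gamma_n$. Since $\sum_ih_n(u_i)\ge1$ for each $n$, Lemma 5.1 and the definitions give
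$$\sum_nd_n\le\Gamma/2,\qquad\ell_n-\kappa_n\ge\Gamma_n-d_n.\tag{6}$$
In particular, $B(N)\ge M+\Gamma/2$.

We next show that the neurons are shared almost proportionally among the terms. With $\lambda=M/r$,
$$\sum_i(\|u_i\|-\lambda)^2=S-2\lambda B(N)+r\lambda^2\le2K\lambda^2-\lambda\Gamma.$$
Let $\xi=\lambda\sqrt{2Kr}=M\sqrt{2K/r}$. The display and Cauchy–Schwarz imply
$$\Gamma/2\le\xi,\qquad B(N)-M\le\xi,\qquad|\ell_n-r_n\lambda|\le\xi.$$
Together with (6), these give $|\ell_n-\kappa_n|\le2\xi$.

Each core contains an example, so $K\le m$, and Assumption 5.1 yields $\xi\le1/20$. Since $\kappa_n\ge\sqrt2$, we conclude that $r_n\ge1$ and
$$\pi_n:=\frac{\ell_n+\kappa_n}{r_n}\in[1.7\lambda,\ 2.4\lambda].$$

The DNF-recovery solution with group sizes $r_n$ is feasible. By Cauchy–Schwarz and optimality,
$$\sum_n\ell_n^2/r_n\le S\le\sum_n\kappa_n^2/r_n.$$
Using (6),
$$0\ge\sum_n\pi_n(\ell_n-\kappa_n)\ge1.7\lambda\Gamma-1.2\lambda\Gamma.$$
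Thus $\Gamma=0$. So $u_i=s_i\tau_n$ for $i\in I_n$, and $\sum_{i\in I_n}s_i\ge1$. The inequality $S\le\sum_n\kappa_n^2/r_n$ then forces $s_i=1/r_n$. ∎

## D PROOF OF THEOREM 6.1

### D.1 PROOF OF LEMMA 6.1

Let $P$ index the positive examples. A Chernoff bound gives $|P|\le m_+$ with probability $1-o(1)$. Note that $D\le m_+\le3m/\Lambda$ and $\log m=\Theta(\log D)$.

**Part 1: the convex network.** Condition on the labels. The examples remain independent, and the positive ones have law $U(\cdot\mid f^*=1)$. This law has density at most $2/p\le2D^2$ with respect to $U$. Under it, each of the $Kk$ relevant coordinates has mean at most $2/K$ in absolute value, and the other coordinates have mean zero. Hence, for fixed $x$ and a random positive $x'$, the product $x'\cdot x$ has mean at most $2k$ in absolute value and subgaussian variance proxy $O(D\log D)$.

Partition $P$, by index, into as few groups of size at most $D/\log^3D$ as possible. For a group $T$ and an example $i$, the bound
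$$\Big|\sum_{j\in T\setminus\{i\}}x_j\cdot x_i\Big|\le D/4$$
fails with probability $\exp(-\Omega(\log^2D))$. So it holds for all $T$ and $i$ with probability $1-o(1)$.

The neuron $(\frac8D\sum_{j\in T}x_j,\,-4)$ is then at least $2$ on $T$ and negative on all other examples. Its norm is at most $5$. Take one such neuron per group, and $c=-1$.

**Part 2: the standard network.** With probability at least $1-1/m$, we have $|x_i\cdot x_j|\le\sqrt{6D\ln m}$ for all $i\ne j$. Fix such a sample.

Let $T$ be an even integer in $[\ln m,\ln m+2]$, and put
$$\beta^2=4(T+4)\ln m,\qquad\alpha=\sqrt{\frac{D}{6m_+\ln m}}\in[1/m,1].$$
Draw $w\sim\mathcal N(0,\beta^2I/D)$, let $\varphi_j=w\cdot x_j$, and define
$$v=w-\frac\alpha D\sum_{j\in P}\sin(\varphi_j)\,x_j.$$
Then $v\cdot x_i=\varphi_i-Y_i$, where $Y_i=\sum_{j\in P}\alpha_{ij}\sin\varphi_j$ and $\alpha_{ij}=\alpha\,x_i\cdot x_j/D$. We have $\alpha_{ii}=\alpha$ and $\sum_{j\in P\setminus\{i\}}\alpha_{ij}^2\le1$.

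*Independent phases.* Suppose first that the $\varphi_j$ were independent and uniform on $[0,2\pi]$. For $i\notin P$, we would have $\mathbb E\cos(\varphi_i-Y_i)=0$. For $i\in P$, this expectation would be
$$\mathbb E[\sin\varphi\,\sin(\alpha\sin\varphi)]\prod_{j\in P\setminus\{i\}}\mathbb E\cos(\alpha_{ij}\sin\varphi)\ \ge\ \frac{5\alpha}{12}\cdot\frac34=\frac{5\alpha}{16}.$$
Here we used $z\sin z\ge5z^2/6$ on $[-1,1]$ and $\cos z\ge1-z^2/2$. Khintchine's inequality would also give $\mathbb EY_i^T\le(2T)^{T/2}$.

*The actual phases.* Let $\nu\ne0$ be an integer vector with at most $T+1$ nonzero entries. Gershgorin's theorem gives $\|\sum_j\nu_jx_j\|^2\ge D/2$, so
$$\Big|\mathbb E\exp\Big(\mathrm i\sum_j\nu_j\varphi_j\Big)\Big|\le e^{-\beta^2/4}=m^{-T-4}.$$

The functions $Y_i^T$ and $e^{\mathrm i\varphi_i}\sum_{\ell<T}(-\mathrm iY_i)^\ell/\ell!$ are trigonometric polynomials in the phases. Each has degree at most $T$ and absolute coefficient sum at most $m^T$. Their expectations under the two laws therefore differ by at most $m^{-4}$.

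In particular, $\mathbb EY_i^T\le2(2T)^{T/2}$ under both laws. The expected Taylor remainder is then at most
$$\mathbb EY_i^T/T!\le2(2e^2/T)^{T/2}\le m^{-4}$$
for large $D$. Thus $\mathbb E\cos(v\cdot x_i)$ is within $3m^{-4}$ of its value for independent phases.

*Truncation.* Let $h=2\ln^2m$, and let $E$ be the event that $|v\cdot x_i|\le h$ for all $i$. The moment bound gives $\Pr(|Y_i|>T)\le m^{-4}$, and the Gaussian tail gives $\Pr(|\varphi_i|>\ln^2m)\le m^{-4}$. So $E$ fails with probability at most $2m^{-3}$.

Consequently, $\Phi(x)=\mathbb E[\cos(v\cdot x)\mathbf 1_E]$ is at least $\alpha/4$ on positive examples and at most $\alpha/20$ on negative examples. The function $12\Phi/\alpha-2$ has margin at least one on the sample.

*Conversion to ReLUs.* For $|z|\le h$,
$$\cos z=\cos h+\sin h\cdot\sigma(z+h)-\int_{-h}^h\cos(b)\,\sigma(z-b)\,db.$$
Constants are represented by the neuron $(0,1)$. The bound on the characteristic function gives $\mathbb E\|\sum_{j\in P}\sin(\varphi_j)x_j\|^2\le2m_+D$, and hence $\mathbb E\|v\|\le\beta+1$.

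On the sample, $12\Phi/\alpha-2$ is therefore a signed mixture of ReLU neurons with total weight at most
$$\bar B=O(h^2/\alpha)=O\big(\sqrt{m_+/D}\,\log^{4.5}D\big).$$
Its value vector lies in $\bar B$ times the convex hull of the compact set $\{\pm(\sigma(u(x_i)))_i:\|u\|=1\}\subset\mathbb R^m$. By Carathéodory's theorem, $m+1$ neurons suffice. ∎

### D.2 PROOF OF LEMMA 6.2

We use the Littlewood–Offord inequality [Erdős, 1945]. It states that a sum of independent uniform signs, with at least $j$ coefficients of magnitude at least $h>0$, lies in any half-open interval of length $2h$ with probability at most $1/\sqrt j$.

For an affine function $u$, let $\omega_1\ge\omega_2\ge\cdots$ be the $\ell_1$ norms of its coefficients on the terms. Each of the first $j$ terms contains a coefficient of magnitude at least $\omega_j/k$. So, for $\omega_j>0$ and $q\ge1$,
$$U\big(|u|\le2q\omega_j\big)\le3qk/\sqrt j.\tag{7}$$

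**Part 1: the network is almost affine on a random subcube.** Let $t=k^3$. Choose a uniform set $J$ of $t$ terms and an independent uniform input $z$. Let $Q$ be the set of inputs agreeing with $z$ outside these terms. Define the affine function
$$\hat N(x)=\sum_ia_i\,\mathbf 1[u_i(z)>0]\,u_i(x)+c.$$

Fix a neuron $u$, and let $j$ be the smallest rank, in the ordering above, of a term in $J$. On $Q$, the value of $u$ differs from $u(z)$ by at most $2t\omega_j$. Its linearization error is therefore at most $2t\omega_j$, and is zero unless $|u(z)|\le2t\omega_j$.

Each rank belongs to $J$ with probability $t/K$. By (7), the expected maximum error on $Q$ is at most
$$\sum_j\frac tK\cdot2t\omega_j\cdot\frac{3tk}{\sqrt j}\le\frac{6t^3k}{K}\sqrt{k(1+\ln K)}\,\|u\|\le\frac{9k^{11}}K\|u\|.$$
We used Cauchy–Schwarz, $\sum_j\omega_j^2\le k\|u\|^2$ and $1+\ln K\le2k$. Summing over neurons and applying Markov's inequality, we get $\max_Q|N-\hat N|\le1/8$ except with probability $72k^{11}B(N)/K$.

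**Part 2: satisfying one term rarely matters.** Draw $z'$ uniformly from $Q$. Obtain $x$ from $z'$ by making a uniformly chosen term of $J$ true. Suppose $\max_Q|N-\hat N|\le1/8$.

If $N(x)\ge0$ and $N(z')\le-1/2$, then $\hat N(z')<-1/4<\hat N(x)$. Hence $|\hat N(z')+1/4|\le2\omega$, where $\omega>0$ is the $\ell_1$ norm of the coefficients of $\hat N$ on the chosen term. Applying (7) within $Q$, this has probability at most
$$\frac1t\sum_{j\le t}\frac{3k}{\sqrt j}\le\frac6{\sqrt k}.$$
Since $z'$ is uniform on $\mathcal X$,
$$\Pr(N(x)\ge0)\le U(N>-\tfrac12)+\frac6{\sqrt k}+\frac{72k^{11}B(N)}K.$$

Finally, $x$ is a uniform input with a uniformly random term made true. Its density with respect to $U$ is at least $1/p$ at every positive input. The density of $U(\cdot\mid f^*=1)$ is at most $2/p$. The lemma follows. ∎

### D.3 FINISHING THE PROOF OF THEOREM 6.1

Under Assumption 6.1, we have $k\to\infty$, $k=O(\log D)$ and, for large $D$, $k^3\le K\le2^k$. In Statements 1 and 3 we also have $m\le D^4$, so both lemmas apply. Since $m_+\le3m/\Lambda$, the sample then contains a negative example with probability $1-o(1)$.

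**Statement 1.** By Lemmas 3.1 and 6.1, a minimizer has $c=-1$ and
$$B(N)=O\big((m_+/D)\log^3D\big)=O\big(K\log^3D/\Lambda\big).$$
The function $2N+1$ is also a perfect convex network with output bias $-1$. Applying Theorem 4.1 to it gives
$$U(N>-\tfrac12)\le p+O\big((m_+/m)\log^6D\big)=o(1).$$
All three terms in Lemma 6.2 are now $o(1)$.

**Statement 2.** We have $\rho\ge1-(k+1)p\ge1/2$, and (2) holds. Apply Theorem 5.1.

**Statement 3.** Let $\bar B\ge1$ be the weight bound for the standard network in Lemma 6.1. Rescaling its neurons so that $|a_i|=\|u_i\|$ gives objective at most $2\bar B$. A minimizer therefore has $B(N)\le\bar B$ and $|c|\le2\bar B$.

By the contraction inequality, this class has Rademacher complexity $O(\bar B\sqrt{D/m})$. Consider the $2$-Lipschitz ramp that equals $0$ below $-1$ and $1$ above $-1/2$. Its composition with a perfect network has empirical mean at most $m_+/m$. The Rademacher generalization bound gives, with probability $1-o(1)$,
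$$U(N>-\tfrac12)\le\frac{m_+}m+O\Big(\sqrt{m_+/m}\,\log^{4.5}D\Big)=o(1).$$
Moreover, $m_+/D\le3K^2/\Lambda$, so
$$k^{11}\bar B/K=O\big(\log^{15.5}D/\sqrt\Lambda\big)=o(1).$$
Apply Lemma 6.2.

**Statement 4.** The term neurons, suitably rescaled, give objective $2M+1$. So a minimizer has $B(N)\le2L$ and $|c|\le2L$. On any $d$ inputs this class has Rademacher complexity $O(L\sqrt{D/d})$, and hence it $\frac1{16}$-shatters $O(L^2D)$ points. By Fact B.1 with $\delta=1/m$, the test error is
$$O\big(K^2k^2D\log^2m/m\big)=o(p).\qquad∎$$
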